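\documentclass[english]{amsart}
\usepackage{amsfonts,amssymb,mathtools,bbm,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\def\eps{\varepsilon}
\renewcommand{\theenumi}{\alph{enumi}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title[Plasticity Kernels with Two Global Gains]{Learning Algorithms Realized by Plasticity Kernels with Two Global Gains}
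\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In neuroscience, learning is attributed to plasticity rules that are local: a synapse sees only the spikes of the two neurons it connects. Algorithms such as gradient descent are not local, and the gap is usually filled by an error signal sent to the synapses. Robert and Vignoud introduced \emph{plasticity kernels} to describe local rules in general. We ask which algorithms a given kernel can execute with no error signal.

A finite network of stochastic neurons with reset, refractory period and analytic activation functions is considered. Each weight is driven by an additive plasticity rule with exponentially fading memory and by a linear homeostatic term. These two terms are multiplied by two gains of arbitrary sign, common to all synapses, which follow a schedule fixed in advance. It is assumed that silencing a non-input neuron changes the mean drift of its adjacent plastic synapses, and that the constants of the synapses satisfy three explicit generic conditions. We prove that, in the limit of slow plasticity, the weights can be made to follow a differential equation, uniformly over compact sets of initial states and of environments, if and only if the velocity of each synapse depends, in suitable units, only on the weights and mean drifts of the synapses upstream of it. In a strongly connected network, pair-based, triplet or calcium-based rules satisfying these assumptions can therefore perform gradient descent on a loss measured at a single synapse, and can approach its global infimum in most environments. No bound on the learning time is obtained.
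\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A neural network learns by changing its synaptic weights. The change that is useful at a given synapse depends on the whole network, whereas the mechanisms that produce it have access to very little: the activity of two cells and the current value of the weight. A basic question is which learning algorithms are compatible with this constraint.

To ask this question for all local rules at once, one needs a general definition of a local rule. It is provided by the \emph{plasticity kernels} of Robert and Vignoud~\cite{RV1}, which are causal functionals of the pre- and post-synaptic spike trains. They cover most models of Spike-Timing Dependent Plasticity (STDP). We work with a variant of the network model outlined in the introduction of~\cite{RV1}.

\subsection{The State of a Network}
Each neuron has a membrane potential, which decays exponentially and jumps by the synaptic weight when a pre-synaptic neuron fires. A neuron fires at a rate depending on its potential. It is then reset, and stays silent for a refractory period.

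A set $E$ of synapses is plastic, with weights $W=(W_e)$. The activation functions and the weights of the other synapses form the \emph{environment} $\theta$. In particular $\theta$ determines the statistics of the input spike trains. It is unknown, and only a compact set $\Theta$ containing it is given. A \emph{learning algorithm} is a differential equation
\begin{equation}\label{eq:algo}
\frac{\diff w}{\diff t}=F(w,\theta),
\end{equation}
for example the gradient descent $F=-\nabla_w L$ of a loss $L(w,\theta)$.

\subsection{Modulated Synaptic Plasticity}
In~\cite{RV1}, two plasticity kernels are filtered into variables $\Omega_{p,e}$ and $\Omega_{d,e}$, for potentiation and depression. We combine the additive update of that paper with its homeostatic term, and put a gain in front of each,
\begin{equation}\label{eq:W}
\frac{\diff W_e}{\diff t}=\eps\Big[u_1(\eps t)\,\eta_e\big(\Omega_{p,e}(t)-\Omega_{d,e}(t)\big)-u_2(\eps t)\,\mu_e\big(W_e(t)-w^*_e\big)\Big].
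\end{equation}
The learning rate $\eta_e>0$, the decay rate $\mu_e>0$ and the resting value $w^*_e$ are constants of the synapse, and $\eps$ is small.

The pair $u=(u_1,u_2)$ is the \emph{schedule}. It is the same for all synapses and is fixed in advance, so it carries no information on the spikes, the weights or the actual environment. Both gains may change sign. This is an idealization of two experimental facts: neuromodulators can reverse the polarity of STDP~\cite{BMP}, and homeostatic scaling acts in both directions~\cite{TN}.

\subsection{Local Learning in the Literature}
Three lines of work are related to this paper.
\begin{enumerate}
\item {\sc Averaged dynamics.}
The replacement of a slow STDP rule by its mean drift is classical, see Kempter et al.~\cite{KGH}. Robert and Vignoud~\cite{RV2,RV3} prove an averaging principle for one synapse, with unbounded rates, and study the limiting equation for several rules. Our averaging step is easier than theirs because of the refractory period.

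\item {\sc Credit assignment.}
Baldi and Sadowski~\cite{BS} argue that deep weights need a channel conveying information on the targets. See Lillicrap et al.~\cite{LSMAH} for a review. In the usual proposals the rule is designed for the purpose. It uses a reward or error signal, as in~\cite{Seung,FG} and recently~\cite{DH}, or alternating phases in a network with symmetric weights~\cite{SB}.

\item {\sc Control theory.}
Alternating between vector fields produces motion along their Lie brackets, see Jurdjevic~\cite{Jur}. Khaneja and Li~\cite{KL} and Agrachev et al.~\cite{ABS} use this to steer a parametrized family of systems with one control. Agrachev and Sarychev~\cite{AS} approximate diffeomorphisms when the Lie algebra is dense in a strong sense. Cuchiero et al.~\cite{CLT} generate all polynomial fields from five well-chosen ones, and Jiang and Chen~\cite{JC} need only two on the sphere. Closest in spirit is the work of Michalowsky et al.~\cite{MGE}, where brackets carry information along a directed graph in distributed convex optimization. There the fields and the inputs of each agent are designed.
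\end{enumerate}
In our setting the vector fields cannot be chosen. One of the two is the mean drift of a given kernel in a nonlinear spiking network at arbitrary coupling, and no formula for it is available. We do not know of an earlier description of the algorithms that such a system can execute.

\subsection{Contributions}
The main result, Theorem~\ref{th:main}, is such a description. It requires Assumptions~A, on the regularity of the activation functions and the memory of the kernels, and Assumptions~B. The latter ask that each synapse be sensitive to the silencing of its non-input neurons, and add three conditions which, in a given environment, hold for almost every choice of $(\eta,\mu,w^*)$. The theorem states that, as $\eps$ goes to $0$, Equation~\eqref{eq:algo} can be followed with arbitrary accuracy on bounded time intervals if and only if, in suitable units, each $F_e$ depends only on the weights and mean drifts of the synapses upstream of $e$.

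Under these assumptions, the only thing that limits a local rule is thus the information that can reach the synapse. Suppose that the non-input neurons form a strongly connected graph. In a single environment, \emph{every} locally Lipschitz equation can then be followed. In an unknown environment, the network can perform gradient descent on a loss measured at one synapse, Corollary~\ref{cor:grad}. It can also approach the global infimum of this loss in most environments, Corollary~\ref{cor:glob}. No error signal and no symmetry of the weights are used.

The following computation shows how a gradient can appear. Let $\Psi_e$ be the mean drift of $e$, let $L=\Psi_s$ be the loss, and suppose for a moment that each synapse can be addressed separately. The $e$th coordinate of the double bracket $[[\partial_e,L\partial_s],\Psi_e\partial_e]$ is
\[
\partial_eL\times\partial_s\Psi_e .
\]
The first factor is the required derivative. The second one is the effect of $s$ on $e$ through ordinary forward connections.

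Section~\ref{sec:model} defines the model. Section~\ref{sec:fast} contains the probabilistic part: the mean drift is analytic, it governs the slow weights, and a silencing argument shows on which weights it depends. Section~\ref{sec:main} deduces the theorem from these facts, and Section~\ref{sec:rec} applies it to recurrent networks.

The result concerns what is possible. The schedules depend on $F$, on $\Theta$ and on the constants of the model. They are not explicit, and the time they require may be extremely long.

\section{Models of Modulated Plasticity}\label{sec:model}

\subsection{Definitions and Notations}
The neurons are $1,\ldots,n$. A synapse is a pair $e=(j,i)$ with $j\ne i$, and $i$ is its \emph{target}. The set $E$ of plastic synapses is not empty. A neuron which is the target of no plastic synapse is an \emph{input neuron}. The other synapses have fixed weights, and they all start from input neurons.

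For $e\in E$, the \emph{upstream set} $U(e)$ consists of all $f\in E$ such that a directed path of plastic synapses, possibly of length $0$, leads from the target of $f$ to the target of $e$. We have $e\in U(e)$, and $U(f)\subset U(e)$ if $f\in U(e)$. A \emph{block} is a class of the equivalence relation $U(e)=U(f)$. There is a single block exactly when the non-input neurons form a strongly connected graph.

The set $\Theta$ of environments is a compact metric space. A function on $\R^k\times\Theta$ is called \emph{analytic} if every point of $\R^k$ has a complex neighborhood $O$ such that the function extends continuously to $O\times\Theta$, holomorphically in the first variable. Derivatives always refer to the first variable, and they are again analytic.

The constants $C$, $c>0$ may change from line to line. We write $a\odot b=(a_eb_e)$, and $1_e$ is the $e$th unit vector.

\subsection{The Dynamics of the Membrane Potentials}
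Let $\Delta>0$ be the refractory period and $(\mathcal P_i)$ independent Poisson processes on $\R_+^2$ with rate $1$, with natural filtration $(\mathcal F_t)$. The spike train $\cN_i$ and the potential $X_i$ of neuron $i$ satisfy
\begin{equation}\label{eq:X}
\begin{cases}
\cN_i(\diff t)=\mathcal P_i\big(\big(0,\beta_i(X_i(t-),\theta)\ind{A_i(t-)\ge\Delta}\big],\diff t\big),\\[1mm]
\diff X_i(t)=-X_i(t)\diff t+\sum_{j\ne i}W_{ji}(t)\,\cN_j(\diff t)-X_i(t-)\,\cN_i(\diff t),
\end{cases}
\end{equation}
where $A_i(t)$ is the time elapsed since the last spike of $i$. For $(j,i)\notin E$, the weight $W_{ji}$ is a constant $J_{ji}(\theta)$, which is $0$ unless $j$ is an input neuron. Initially $X_i(0)=0$ and $A_i(0)=+\infty$.

\subsection{Time Evolution of the Synaptic Weights}
As in~\cite{RV1}, a plasticity kernel is a measurable map $\Gamma$ from pairs $m=(m_1,m_2)$ of point measures on $\R_+$ to positive Radon measures on $\R_+$, such that the restriction of $\Gamma(m)$ to $[0,t]$ depends only on that of $m$. Each $e=(j,i)\in E$ has two kernels $\Gamma_{p,e}$ and $\Gamma_{d,e}$. With $\cN_e=(\cN_j,\cN_i)$, we set
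\begin{equation}\label{eq:Om}
\Omega_{a,e}(t)=\int_{(0,t]}e^{-\alpha(t-s)}\,\Gamma_{a,e}(\cN_e)(\diff s),\qquad a\in\{p,d\},
\end{equation}
where $\alpha>0$. A \emph{schedule} on $[0,T]$ is a step function $u:[0,T]\to\R^2$. The weights follow Equation~\eqref{eq:W} on $[0,T/\eps]$.

A point measure is \emph{separated} if it is simple and its points are at distance at least $\Delta$ from each other. Let $\mathcal H$ be the set of pairs of separated point measures on $(-\infty,0]$. For a pair $m$ of separated point measures, its \emph{history} $m^t\in\mathcal H$ is its restriction to times $\le t$, translated by $-t$.

\medskip\noindent{\bf Assumptions A}
\begin{enumerate}
\item {\sc Activation Functions.} Each $\beta_i$ is positive and analytic on $\R\times\Theta$, and $\beta_i(x,\theta)\to0$ as $x\to-\infty$ for each $\theta$.
\item {\sc Fixed Weights.} The functions $J_{ji}$ are continuous on $\Theta$.
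\item {\sc Fading Memory.} For each $e\in E$ there is a bounded measurable function $\omega_e$ on $\mathcal H$ such that $|\omega_e(h)-\omega_e(h')|\le Ce^{-ct}$ whenever $h$ and $h'$ coincide on $(-t,0]$, and
\[
\Big|\int_{(0,t]}e^{-\alpha(t-s)}\big(\Gamma_{p,e}-\Gamma_{d,e}\big)(m)(\diff s)-\omega_e(m^t)\Big|\le Ce^{-ct}
\]
for all $t\ge0$ and all pairs $m$ of separated point measures on $\R_+$.
\end{enumerate}

These assumptions are in force throughout. Exponential and logistic activation functions satisfy A-a. By A-c, $\Omega_{p,e}-\Omega_{d,e}$ is bounded. The weights, the potentials and the firing rates therefore have deterministic bounds on $[0,T/\eps]$. The system~\eqref{eq:W}--\eqref{eq:Om} has a unique solution, built from one spike to the next as in~\cite{RV1}. Its weight process is denoted by $(W_\eps(t))$.

\subsection{Examples of Plasticity Kernels}\label{sec:ex}
The following kernels of~\cite{RV1} satisfy A-c. Their defining formulas make sense on $(-\infty,0]$, and one takes $\omega_e(h)=\int_{(-\infty,0]}e^{\alpha s}(\Gamma_{p,e}-\Gamma_{d,e})(h)(\diff s)$. On separated trains they have a bounded mass per unit of time. If two histories coincide on $(-t,0]$, it is thus enough to compare the contributions of $(-t/2,0]$.

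\subsubsection{\sc Pair-Based and Triplet Models}
The all-to-all kernel is
\[
\Big(\int_{(0,t)}\Phi_2(t-s)\,m_2(\diff s)\Big)m_1(\diff t)+\Big(\int_{(0,t)}\Phi_1(t-s)\,m_1(\diff s)\Big)m_2(\diff t).
\]
The nearest neighbor kernels keep only some of these pairs, and the triplet kernels involve products of two such integrals. Suppose that the windows are bounded by $Ce^{-cs}$. All the integrals are then bounded, and spikes of age at least $t/2$ change an update by $O(e^{-ct/2})$.

\subsubsection{\sc Calcium-Based Models}
The kernel is $g(Z(t))\diff t$, with
\[
\diff Z(t)=-\gamma_0Z(t)\diff t+C_1m_1(\diff t)+C_2m_2(\diff t),\qquad \gamma_0,C_1,C_2>0 .
\]
On $(-t/2,0]$ the two calcium traces differ by at most $z=Ce^{-\gamma_0t/2}$. This is enough if $g$ is Lipschitz. It is also enough for a threshold function $g(x)=\ind{x\ge\vartheta}$ with $\vartheta>0$, as in~\cite{GB}. Indeed, between two spikes, the traces are on different sides of $\vartheta$ for a time at most $z/(\gamma_0\vartheta)$.

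\section{Fast Processes}\label{sec:fast}

\subsection{The Mean Drift}
Let $Y_{ji}(t)$ be the sum of $e^{-(t-s)}$ over the spikes $s\le t$ of $j$ that follow the last spike of $i$. With $\kappa=1/(1-e^{-\Delta})$, the variable $\xi=(A,Y)$ stays in
\[
\Xi=\big\{(A,Y):A_i\in[0,+\infty],\ 0\le Y_{ji}\le\kappa e^{-A_j}\big\}.
\]
When the plastic weights are frozen at $w\in\R^E$, we have $X_i=\sum_jw_{ji}Y_{ji}$, with $w_{ji}=J_{ji}(\theta)$ outside $E$. Then $(\xi(t))$ is a Markov process on $\Xi$, the \emph{fast process}. The point of these coordinates is that $w$ enters only through the firing rates.

\begin{proposition}[Equilibrium of the Fast Process]\label{prop:fast}
The fast process has a unique invariant distribution. For its stationary version on $\R$, define the \emph{mean drift}
\[
\Psi_e(w,\theta)=\eta_e\,\E\big[\omega_e(\cN_e^0)\big].
\]
\begin{enumerate}
\item For any state at time $0$ and any history before time $0$,
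\begin{equation}\label{eq:mix}
\big|\eta_e\E[\omega_e(\cN_e^t)]-\Psi_e(w,\theta)\big|\le Ce^{-ct},
\end{equation}
with constants that are uniform for $\theta\in\Theta$ and $w$ in a compact set.
\item The function $\Psi_e$ is bounded and analytic on $\R^E\times\Theta$.
\item It does not depend on $w_f$ for $f\notin U(e)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $w$ in a compact set the potentials are bounded. The rate of a non-refractory neuron thus lies in a fixed interval $[\underline b,\overline b]\subset(0,+\infty)$. We use the regeneration due to resets, as in Duarte and Ost~\cite{DO}. Let $T_0=\Delta+n$. Consider the event that, in $(0,T_0]$, each neuron $i$ fires exactly once, at a time in $(\Delta+i-1,\Delta+i]$. From any initial state, these $n$ times have on this event a density at least $p=\underline b^{\,n}e^{-n\overline bT_0}$, and they determine $\xi(T_0)$. The transition kernel $P_w$ over time $T_0$ therefore satisfies $P_w(\xi,\cdot)\ge p\lambda$ for a fixed probability $\lambda$. Hence
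\begin{equation}\label{eq:doeb}
\|\nu P_w\|\le(1-p)\|\nu\|
\end{equation}
in total variation, for every complex measure $\nu$ of total mass $0$. This gives a unique invariant distribution $\pi_w$, and exponential convergence to it.

For a), replace the history by its restriction to the last $t/2$ units of time, which costs $Ce^{-ct/2}$, and compare the law of $\xi(t/2)$ with $\pi_w$.

For c), take the input neurons together with the neurons from which the target of $e$ can be reached. They include both neurons of $e$ and form an autonomous network, whose set of plastic synapses is $U(e)$.

In b), boundedness follows from A-c. Given $\xi(0)$, the labelled spike times in $(0,t]$ have the density
\[
\Lambda_t(w)=\prod_{\text{spikes }(s,i)}\beta_i(X_i(s-),\theta)\ \exp\Big(-\sum_i\int_0^t\beta_i(X_i(s),\theta)\ind{A_i(s)\ge\Delta}\diff s\Big)
\]
on the set of configurations compatible with the refractory period. For a given configuration, $X$ is an affine function of $w$ with bounded coefficients, and there are at most $n(1+t/\Delta)$ spikes. Fix a real $w$. For $z$ in a small ball of $\mathbb C^E$, the quantity $\Lambda_t(w+z)$ is holomorphic in $z$ and continuous in $(z,\theta)$. It satisfies
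\[
|\Lambda_t(w+z)|\le e^{C|z|(1+t)}\Lambda_t(w),\qquad|\Lambda_{T_0}(w+z)-\Lambda_{T_0}(w)|\le C|z|\Lambda_{T_0}(w).
\]
This defines a complex kernel $P_{w+z}$. Its mass is $1$ for real $z$, and so for all $z$ by analytic continuation. On a smaller ball it satisfies~\eqref{eq:doeb} with $p/2$ in place of $p$. The measures $\delta_\xi P_{w+z}^k$ thus converge, uniformly in $(z,\theta)$, to complex measures $\pi_{w+z}$ with bounded norm.

Let $\omega^k$ be the value of $\omega_e$ on the history restricted to its last $k$ units of time, so that $|\omega^k-\omega^{k-1}|\le Ce^{-ck}$. For real $z$,
\[
\frac{\Psi_e(w+z,\theta)}{\eta_e}=\omega^0+\sum_{k\ge1}\int_\Xi\pi_{w+z}(\diff\xi)\int\big(\omega^k-\omega^{k-1}\big)\,\Lambda_k(w+z),
\]
where the inner integral is over configurations in $(0,k]$. Each term is holomorphic in $z$, continuous in $(z,\theta)$, and bounded by $Ce^{-ck+C|z|k}$. The series converges uniformly on a small complex ball.
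\end{proof}

\subsection{An Averaging Principle}
For a schedule $u$, let $w^u(t)$ be the solution, starting from $w_0$, of
\begin{equation}\label{eq:avg}
\frac{\diff w_e}{\diff t}=u_1(t)\Psi_e(w,\theta)-u_2(t)\mu_e(w_e-w_e^*),\qquad e\in E.
\end{equation}
It exists on $[0,T]$ since $\Psi$ is bounded.

\begin{proposition}[Averaging]\label{prop:avg}
Let $u$ be a schedule on $[0,T]$, $K\subset\R^E$ a compact set and $\delta>0$. There is $c>0$ such that, for all small enough $\eps$, all $\theta\in\Theta$ and all $W_\eps(0)=w_0\in K$,
\[
\P\Big(\sup_{t\le T}|W_\eps(t/\eps)-w^u(t)|>\delta\Big)\le e^{-c/\eps}.
\]
\end{proposition}

\begin{proof}
Write $W=W_\eps$. On $[0,T/\eps]$ it stays in a fixed compact set, with speed at most $C\eps$. Fix $\ell\ge1$ and let $t_k=k\ell$. The potential $X_i(t)$ is a sum of terms $W_{ji}(s)e^{-(t-s)}$, one for each spike $s$ counted in $Y_{ji}(t)$. For $t\in[t_k,t_{k+1}]$ we have $|W_{ji}(s)-W_{ji}(t_k)|\le C\eps(\ell+t-s)$, and so
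\[
\Big|X_i(t)-\sum_jW_{ji}(t_k)Y_{ji}(t)\Big|\le C\eps\ell .
\]
From time $t_k$, run the fast process with weights $W(t_k)$, with the same past and the same Poisson processes. As long as its spikes are those of the actual network, the rates differ by at most $C\eps\ell$. Given $\mathcal F_{t_k}$, the two differ before $t_{k+1}$ with probability at most $C\eps\ell^2$. With~\eqref{eq:mix}, the variable $\zeta_k=\eta_e\int_{t_k}^{t_{k+1}}\omega_e(\cN_e^s)\diff s$ therefore satisfies
\[
\big|\E[\zeta_k\mid\mathcal F_{t_k}]-\ell\,\Psi_e(W(t_k),\theta)\big|\le C(1+\eps\ell^3).
\]
Now let
\[
R_e(t)=\eps\int_0^tu_1(\eps s)\big[\eta_e(\Omega_{p,e}-\Omega_{d,e})(s)-\Psi_e(W(s),\theta)\big]\diff s .
\]
Use A-c, replace $u_1(\eps s)$ and $W(s)$ by their values at the preceding $t_k$, and drop the last incomplete interval. Since $u$ has finitely many jumps, the total error is $O(\eps\ell)$. Thus
\[
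\sup_{t\le T/\eps}|R_e(t)|\le\max_{m\le T/(\eps\ell)}\Big|\eps\sum_{k<m}u_1(\eps t_k)\big(\zeta_k-\E[\zeta_k\mid\mathcal F_{t_k}]\big)\Big|+C\Big(\frac1\ell+\eps\ell^2\Big).
\]
The sum is a martingale with increments bounded by $C\eps\ell$. By the maximal Azuma--Hoeffding inequality, the first term exceeds $\delta'$ with probability at most $2\exp(-\delta'^2/(C\eps\ell))$. Gronwall's lemma bounds the distance to $w^u$ by $C\max_e\sup_t|R_e(t)|$. It remains to take $\delta'$ small, then $\ell$ large, then $\eps$ small.
\end{proof}

\subsection{Silencing a Neuron}
We need to know that $\Psi_e$ does depend on the neighboring weights. For a non-input neuron $k$, let $\Psi_e^{(k)}(w,\theta)$ be the mean drift of $e$ when $k$ never fires. The proof of Proposition~\ref{prop:fast} applies to the remaining neurons, so $\Psi_e^{(k)}$ is well defined and analytic, and~\eqref{eq:mix} holds for it. Neither this function nor the constants in~\eqref{eq:mix} depend on the weights of the synapses with target $k$.

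\begin{lemma}[Silencing]\label{lem:sil}
Let $f=(l,k)\in E$ and $e\in E$. If $w_f\to-\infty$ while $\theta$ and the other weights are fixed, then $\Psi_e(w,\theta)\to\Psi_e^{(k)}(w,\theta)$.
\end{lemma}

\begin{proof}
For all $w_f\le0$, the rate of $k$ is at most $\overline b$, and the rates of the other non-refractory neurons lie in $[\underline b,\overline b]$, for fixed positive constants. We first show that the stationary firing rate $r_k$ of $k$ tends to $0$.

Suppose that $k$ fires at time $t$. With probability $p_0=e^{-\overline b(\Delta+1)}(1-e^{-\underline b})$, the process $\mathcal P_k$ has no point in $(0,\overline b]\times(t,t+\Delta+1]$ and $\mathcal P_l$ has one in $(0,\underline b]\times(t+\Delta,t+\Delta+1]$. In that case $l$ fires in $(t,t+\Delta+1]$ and $k$ does not.

Fix $R>\Delta+1$. From $t+\Delta+1$ to $t+R$, as long as $k$ stays silent, we then have $X_k\le C-|w_f|e^{-R}$. By A-a, the rate of $k$ during this period tends uniformly to $0$. For $|w_f|$ large, each spike of $k$ is thus followed by a silence of length $R$ with conditional probability at least $p_0/2$. Such spikes are at distance at least $R$ from each other, so $r_kp_0/2\le1/R$. Since $R$ is arbitrary, $r_k\to0$.

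Now start from the stationary state at time $-R$, and run the network with $k$ silenced, using the same Poisson processes. It agrees with the stationary network on $(-R,0]$ except with probability at most $Rr_k$. Relation~\eqref{eq:mix} for the silenced network gives $|\Psi_e-\Psi_e^{(k)}|\le CRr_k+Ce^{-cR}$. Let $w_f\to-\infty$ and then $R\to+\infty$.
\end{proof}

\begin{definition}[Two-Sided Synapse]
A synapse $e=(j,i)\in E$ is \emph{two-sided} at $\theta$ if, for each non-input neuron $k\in\{j,i\}$, the functions $\Psi_e(\cdot,\theta)$ and $\Psi_e^{(k)}(\cdot,\theta)$ are not identical.
\end{definition}

By Lemma~\ref{lem:sil}, if $e$ is two-sided at $\theta$, then
\begin{equation}\label{eq:infl}
\partial_f\Psi_e(\cdot,\theta)\not\equiv0\quad\text{whenever the target of $f$ is one of the two neurons of $e$.}
\end{equation}
This includes the case $f=e$. The classical rules are two-sided unless potentiation and depression cancel exactly.

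\begin{proposition}\label{prop:ex}
Fix $\theta$ and $e$. Let $\Gamma_{d,e}=b\,\Gamma$, where $b\ge0$ and $\Gamma$ is any kernel of Section~\ref{sec:ex}. Suppose that $\Gamma_{p,e}$ is either
\begin{enumerate}
\item a pair-based or triplet kernel of Section~\ref{sec:ex} with an everywhere positive window $\Phi_1$, or
\item a calcium-based kernel with a threshold $\vartheta>0$ which, at equilibrium for $w=0$, is exceeded with positive probability.
\end{enumerate}
Then $e$ is two-sided at $\theta$ for all values of $b$ except at most two.
\end{proposition}

\begin{proof}
The function $\Psi_e-\Psi_e^{(k)}$ is affine in $b$, so it suffices to show that it is not identically zero for $b=0$. In case a), $\Psi_e^{(k)}=0$, whereas $\Psi_e>0$ because both neurons fire at a positive rate.

In case b), take $w=0$. The neuron $k$ then has no effect on the others. Silencing it only erases its own spikes, which gives a calcium trace $Z^{(k)}<Z$. With positive probability $Z$ decays through the level $\vartheta$, and just before it does, $Z^{(k)}<\vartheta\le Z$ on an interval of positive length. By stationarity, $\P(Z^{(k)}(0)\ge\vartheta)<\P(Z(0)\ge\vartheta)$.
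\end{proof}

\section{Realizable Learning Algorithms}\label{sec:main}

\subsection{The Main Theorem}
A \emph{learning algorithm} is a continuous map $F:\R^E\times\Theta\to\R^E$ which is locally Lipschitz in $w$, uniformly in $\theta$. The flow of Equation~\eqref{eq:algo} is denoted by $\varphi_t(w_0,\theta)$.

\begin{definition}[Realizable Algorithm]\label{def:real}
A learning algorithm $F$ is \emph{realizable} if the following holds. Let $K\subset\R^E$ be compact and let $T>0$ be such that the flow from $K\times\Theta$ exists on $[0,T]$. Then, for every $\delta>0$, there is a schedule on $[0,T]$ for which
\begin{equation}\label{eq:real}
\lim_{\eps\to0}\ \sup_{w_0\in K,\,\theta\in\Theta}\P\Big(\sup_{t\le T}\big|W_\eps(t/\eps)-\varphi_t(w_0,\theta)\big|>\delta\Big)=0,
\end{equation}
where $W_\eps(0)=w_0$.
\end{definition}

The order of the quantifiers matters: one schedule must serve for all initial weights in $K$ and all environments.

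\medskip\noindent{\bf Assumptions B}
\begin{enumerate}
\item {\sc Two-Sidedness.} Every $e\in E$ is two-sided at every $\theta\in\Theta$.
\item {\sc Heterogeneity.} The rates $(\mu_e)$ are linearly independent over $\mathbb Q$.
\item {\sc Drift at Rest.} For all $e$ and $\theta$, the number $\rho_e(\theta)=\Psi_e(w^*,\theta)$ is not $0$.
\item {\sc No Conserved Volume.} For every block $\cC$ and every $\theta$, the function $\sum_{e\in\cC}\partial_e\Psi_e(\cdot,\theta)$ is not identically $0$.
\end{enumerate}

Only B-a is a condition on the kernels. The other three are generic in the following sense, where $\varpi$ may be a Dirac mass.

\begin{proposition}\label{prop:gen}
Let $\varpi$ be a probability on $\Theta$ such that every $e\in E$ is two-sided at $\varpi$-almost every $\theta$. For Lebesgue-almost every $(\eta,\mu,w^*)$, there is an open subset of $\Theta$ with $\varpi$-measure $1$ on every compact subset of which Assumptions~B hold.
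\end{proposition}

\begin{proof}
Condition B-b holds for almost every $\mu$. The function $\Psi_e/\eta_e$ does not depend on $(\eta,\mu,w^*)$. Fix a $\theta$ at which all synapses are two-sided. By~\eqref{eq:infl}, $\partial_e\Psi_e(\cdot,\theta)\not\equiv0$. Hence $\Psi_e(\cdot,\theta)$ is a non-zero analytic function, and B-c holds at $\theta$ for almost every $w^*$. The sum in B-d is a non-zero linear function of $\eta$, so it vanishes identically only for $\eta$ in a proper subspace. We conclude with Fubini's theorem, since B-a, B-c and B-d are open conditions in $\theta$.
\end{proof}

Under B-c, the number $\rho_e(\theta)$ is a natural unit for the weight of $e$. We write $w=w^*+\rho(\theta)\odot v$. In the coordinates $v$, a vector field $V$ becomes
\[
\widehat V_e(v,\theta)=\frac{V_e(w^*+\rho(\theta)\odot v,\theta)}{\rho_e(\theta)} .
\]
We write $\theta\sim_e\theta'$ if $\widehat\Psi_f(\cdot,\theta)=\widehat\Psi_f(\cdot,\theta')$ for all $f\in U(e)$. In words, the two environments produce the same mean drifts upstream of $e$.

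\begin{definition}[Upstream Field]
A field $F$ is \emph{upstream} if, for every $e\in E$, we have $\widehat F_e(v,\theta)=\widehat F_e(v',\theta')$ whenever $\theta\sim_e\theta'$ and $v_f=v'_f$ for all $f\in U(e)$.
\end{definition}

\begin{theorem}\label{th:main}
Under Assumptions~A and~B, a learning algorithm is realizable if and only if it is upstream. In that case the schedule can be taken periodic, with an arbitrarily short period, and the probability in~\eqref{eq:real} is at most $e^{-c/\eps}$ for some $c>0$ and all small $\eps$.
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item If $\Theta$ is a single point, the condition is simply that $F_e$ depends only on $(w_f,f\in U(e))$. If there is a single block and $\theta\mapsto\widehat\Psi(\cdot,\theta)$ is injective, there is no condition at all.
\item Conditions B-c and B-d exclude real obstructions. If $\Psi(w^*,\theta)=0$, then $w^*$ is a fixed point of~\eqref{eq:avg} for every schedule. If $\Psi(\cdot,\theta)$ has zero divergence, every schedule multiplies all volumes by a common factor.
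\item The approximation is uniform in time. If the solutions of~\eqref{eq:algo} stay in an open set, for instance one defined by sign constraints, then for small $\delta$ so do the weights, with high probability. The large negative weights of Lemma~\ref{lem:sil} play a role only through analytic continuation.
\end{enumerate}

In the next two subsections we use the coordinates $v$ and drop the hats. Equation~\eqref{eq:avg} becomes
\begin{equation}\label{eq:ctrl}
\frac{\diff v}{\diff t}=u_1(t)\Psi(v,\theta)-u_2(t)H(v),\qquad H(v)=\mu\odot v,\qquad\Psi_e(0,\theta)=1 .
\end{equation}
Statements b) and c) of Proposition~\ref{prop:fast}, Relation~\eqref{eq:infl} and Condition B-d are unchanged. A field is written $V=\sum_eV_e\partial_e$, and the bracket is $[V,V']=DV'\,V-DV\,V'$.

\subsection{Attainable Vector Fields}
The first two lemmas are a version with parameters of the classical Lie extension method, see~\cite{Jur,ABS}. Note that a schedule can be run faster or slower, by rescaling the gains, without changing the paths of~\eqref{eq:ctrl}.

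\begin{definition}
A continuous field $V$ on $\R^E\times\Theta$ is \emph{attainable} if, for every compact $Q\subset\R^E\times\Theta$, every $\delta>0$ and all small enough $h>0$, there is a schedule on $[0,h]$ such that all solutions of~\eqref{eq:ctrl} with $(v(0),\theta)\in Q$ satisfy
\[
\sup_{t\le h}|v(t)-v(0)|\le\delta,\qquad|v(h)-v(0)-hV(v(0),\theta)|\le\delta h .
\]
We denote by $\cL$ the set of fields $V$ such that $V$ and $-V$ are attainable.
\end{definition}

\begin{lemma}[Tracking]\label{lem:track}
Let $V$ be attainable and locally Lipschitz in $v$, uniformly in $\theta$. Suppose that its flow exists on $[0,T]$ from every point of a compact set $Q$. Then this flow is a uniform limit, on $[0,T]\times Q$, of solutions of~\eqref{eq:ctrl} with periodic schedules whose periods tend to $0$.
\end{lemma}

\begin{proof}
The trajectories from $Q$ fill a compact set. Let $Q'$ be its closed $1$-neighborhood in the variable $v$, and let $M$ bound $|V|$ and its Lipschitz constant on $Q'$. For $h=T/N$ small, repeat $N$ times the schedule given by the definition for $(Q',\delta,h)$. As long as the error $d_k$ at time $kh$ is at most $1$, we have
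\[
d_{k+1}\le(1+Mh)d_k+\delta h+M^2h^2 .
\]
For small $\delta$ and $h$, this gives $d_k\le T(\delta+M^2h)e^{MT}$ for all $k\le N$. At intermediate times the error is larger by at most $\delta+Mh$.
\end{proof}

\begin{lemma}[Brackets]\label{lem:lie}
The set $\cL$ is a vector space, closed for uniform convergence on compact sets. It contains $\Psi$, $H$ and the bracket of any two of its analytic elements.
\end{lemma}

\begin{proof}
Constant schedules give $\Psi$, $H\in\cL$. Stability under limits and scalar multiples is immediate from the definition. For a sum, run one schedule after the other and use uniform continuity on compact sets.

Let $V$, $V'\in\cL$ be analytic. Follow the flows of $V$, $V'$, $-V$ and $-V'$ in turn, each for a time $\sqrt h$. Uniformly on compact sets, this moves $v$ to $v+h[V,V'](v,\theta)+O(h^{3/2})$, along a path of length $O(\sqrt h)$. By Lemma~\ref{lem:track}, each of the four flows can be replaced by a schedule, with an error at most $h^2$ on a neighborhood of $Q$. The exact flows are uniformly Lipschitz, so the total error is $O(h^2)$. Hence $[V,V']$ is attainable, and so is $[V',V]=-[V,V']$.
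\end{proof}

The homeostatic term allows one to address synapses individually. Separating eigenspaces with a non-resonant diagonal element is a classical device, used by Kuranishi~\cite{Kur} for semisimple Lie algebras. Let $a_{e,\sigma}(\theta)$, $\sigma\in\N^E$, be the Taylor coefficients of $V_e(\cdot,\theta)$ at $0$. For $\gamma\in\Z^E$, set
\[
V^{[\gamma]}=\sum_{e:\ \gamma+1_e\in\N^E}a_{e,\gamma+1_e}(\theta)\,v^{\gamma+1_e}\,\partial_e .
\]

\begin{lemma}[Splitting]\label{lem:split}
If $V\in\cL$ is analytic, then $V^{[\gamma]}\in\cL$ for every $\gamma\in\Z^E$.
\end{lemma}

\begin{proof}
Let $\nu$ be a compactly supported $\R^E$-valued measure on $\R^E\times\Theta$ that annihilates $\cL$. By the Hahn--Banach theorem, it suffices to show that it annihilates $V^{[\gamma]}$. For $s\in\R$, define
\[
V^s_e(v,\theta)=e^{s\mu_e}\,V_e\big((e^{-s\mu_f}v_f)_{f\in E},\theta\big).
\]
We have $\partial_sV^s=-[H,V^s]$, so all derivatives of $V^s$ at $s=0$ belong to $\cL$. The function $s\mapsto\langle\nu,V^s\rangle$ is real analytic on $\R$, and it therefore vanishes identically.

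For large $s$, the Taylor series of $V$ at $0$ converges absolutely and uniformly on the contracted support of $\nu$. Thus
\[
0=\sum_\gamma e^{-s\langle\mu,\gamma\rangle}\big\langle\nu,V^{[\gamma]}\big\rangle ,
\]
where only indices $\gamma$ with all coordinates at least $-1$ occur. By B-b the exponents $\langle\mu,\gamma\rangle$ are distinct. Since $\mu_e>0$, only finitely many of them lie below any given level. If some coefficients were non-zero, the one with the smallest exponent would dominate the sum as $s\to+\infty$, which is impossible.
\end{proof}

\subsection{Polynomial Vector Fields}
Let $\cR_e$ be the algebra of continuous functions on $\Theta$ that are constant on the classes of $\sim_e$. We have $\cR_f\subset\cR_e$ for $f\in U(e)$, with equality inside a block. Let $\mathcal Q_e$ be the space of fields $q\,\partial_e$, where $q$ is a polynomial in $(v_f,f\in U(e))$ with coefficients in $\cR_e$.

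\begin{proposition}\label{prop:poly}
For every $e\in E$, the space $\mathcal Q_e$ is contained in $\cL$.
\end{proposition}

The bracket identities of Steps 3 and 4 below are of the kind used by Anders\'en and Lempert~\cite{AL}, see also~\cite{CLT}. The difficulty here is that the available coefficients are unknown functions of $\theta$, and that $\Psi$ moves all blocks at once.

\begin{proof}
For $f\in U(e)$, including $f=e$, consider the closed subspaces
\[
\cB_e=\{a\in\cR_e:a\,\partial_e\in\cL\},\qquad\cS_{fe}=\{a\in\cR_e:a\,v_f^k\partial_e\in\cL\text{ for all }k\ge0\}.
\]
We have $[b\,\partial_f,a\,v_f^{k+1}\partial_e]=(k+1)ab\,v_f^k\partial_e$ and, for distinct $g$, $f$, $e$, we have $[a\,v_g^k\partial_f,b\,v_f\partial_e]=ab\,v_g^k\partial_e$. Therefore
\begin{equation}\label{eq:rel}
\cS_{fe}\subset\cB_e,\qquad\cB_f\,\cS_{fe}\subset\cS_{fe},\qquad\cS_{gf}\,\cS_{fe}\subset\cS_{ge}\quad(g,f,e\text{ distinct}).
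\end{equation}
We will often use the following fact: \emph{an ideal of $\cR_e$ without a common zero is equal to $\cR_e$.} Indeed, by compactness it contains a positive finite sum of squares, which is invertible in $\cR_e$.

\medskip\noindent{\sc Step 1.} \emph{For $f\in U(e)\setminus\{e\}$, the space $\cS_{fe}$ has no common zero.}

By Lemma~\ref{lem:split}, $\Psi^{[-1_e]}=\partial_e$ belongs to $\cL$. By Lemma~\ref{lem:lie}, so does every derivative $\partial^\sigma\Psi$. Taking components of index $-1_e$ shows that $\cB_e$ contains all the functions $\partial^\sigma\Psi_e(0,\cdot)$, and in particular the constant $1$.

For $f\in U(e)$ and $k\ge1$, let $\cT^k_{fe}$ be the closed span of the functions $\partial^\sigma\partial_f^k\Psi_e(0,\cdot)$, $\sigma\in\N^E$. We claim that
\begin{equation}\label{eq:T}
\cT^k_{fe}=\cT^1_{fe}.
\end{equation}
One inclusion is obvious. Let $\nu$ be a signed measure on $\Theta$ that annihilates $\cT^k_{fe}$, and set $\phi(v)=\int\Psi_e(v,\theta)\nu(\diff\theta)$. This function is analytic and $\partial_f^k\phi$ has a zero Taylor series, so $\phi$ is a polynomial in $v_f$. It is also bounded, and hence $\partial_f\phi=0$. Thus $\nu$ annihilates $\cT^1_{fe}$, and the Hahn--Banach theorem gives~\eqref{eq:T}.

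For $f\ne e$, the component of index $k1_f-1_e$ has a single term,
\[
(\partial^\sigma\Psi)^{[k1_f-1_e]}=\frac1{k!}\,\partial^\sigma\partial_f^k\Psi_e(0,\theta)\,v_f^k\partial_e .
\]
With~\eqref{eq:T}, this gives $\cT^1_{fe}\subset\cS_{fe}$. Write $f\to e$ if $f\ne e$ and the target of $f$ is a neuron of $e$. In that case, by~\eqref{eq:infl} and analyticity, $\cS_{fe}$ has no common zero. For any $f\in U(e)\setminus\{e\}$, a path from the target of $f$ to the target of $e$ gives, after erasing loops, a chain $f\to\cdots\to e$ of distinct synapses. The last relation of~\eqref{eq:rel} completes the step.

\medskip\noindent{\sc Step 2.} \emph{If $f$ and $e$ are in the same block, $\cS_{fe}$ is an ideal of $\cR_e$. If in addition $f\ne e$, then $\cS_{fe}=\cR_e$.}

We first show that $\cB_e$ separates any $\theta\not\sim_e\theta'$. For some $g\in U(e)$, a Taylor coefficient of $\Psi_g$ differs at $\theta$ and $\theta'$. So $\cB_g$ contains a function $b$ with $b(\theta)=1$ and $b(\theta')=0$. If $g=e$, we are done. Otherwise, Step~1 gives $a\in\cS_{ge}$ with $a(\theta)\ne0$, and $ab\in\cS_{ge}\subset\cB_e$ separates the two points.

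By the Stone--Weierstrass theorem, the algebra generated by $\cB_e$ is dense in $\cR_e$, for every $e$. Since $\cS_{fe}$ is closed, \eqref{eq:rel} gives $\cR_f\cS_{fe}\subset\cS_{fe}$. Inside a block $\cR_f=\cR_e$, which proves the first assertion. The second one follows from Step~1.

\medskip
We now argue by induction on the blocks, starting from the most downstream ones. Fix a block $\cC$, and assume that $\mathcal Q_g\subset\cL$ for all $g\notin\cC$ such that $\cC\subset U(g)$.

\medskip\noindent{\sc Step 3.} \emph{For $e\in\cC$, we have $\cS_{ee}=\cR_e$.}

For $k\ge1$ we have $(\partial^\sigma\Psi)^{[k1_e]}=v_e^k\sum_ga_gv_g\partial_g$, where
\[
a_e=\frac{\partial^\sigma\partial_e^{k+1}\Psi_e(0,\cdot)}{(k+1)!},\qquad a_g=\frac{\partial^\sigma\partial_e^k\partial_g\Psi_g(0,\cdot)}{k!}\quad(g\ne e).
\]
The coefficient $a_g$ is in $\cR_g$, and it vanishes unless $e\in U(g)$. The terms with $g\notin\cC$ are thus in $\cL$ by the induction hypothesis, so that
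\begin{equation}\label{eq:comp}
v_e^k\sum_{g\in\cC}a_gv_g\partial_g\in\cL .
\end{equation}

Suppose first that $\cC=\{e\}$. Relations~\eqref{eq:T} and~\eqref{eq:comp} give $a\,v_e^m\partial_e\in\cL$ for $a\in\cT^1_{ee}$ and $m\ge2$. Brackets with $\partial_e$ give the same for $m=1$ and $m=0$. The ideal $\cS_{ee}$ thus contains $\cT^1_{ee}$, which has no common zero by~\eqref{eq:infl}. It is therefore $\cR_e$.

Suppose now that $\cC$ has at least two elements, and let $\cR$ be their common algebra. For $a\in\cR$ and distinct $e$, $g\in\cC$, Step~2 shows that $\cL$ contains
\begin{equation}\label{eq:shear}
[a\,v_e^m\partial_g,v_g\partial_e]=a\big(v_e^m\partial_e-m\,v_e^{m-1}v_g\partial_g\big),\qquad m\ge1 .
\end{equation}
Let $\mathcal I_e=\{a\in\cR:a\,v_e^2\partial_e\in\cL\}$. We check three properties of this space.
\begin{itemize}
\item It is an ideal. This follows from~\eqref{eq:shear} with $m=1$ and from
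\[
[b(v_e\partial_e-v_g\partial_g),a\,v_e^2\partial_e]=ab\,v_e^2\partial_e .
\]
\item It does not depend on $e\in\cC$. If $a\in\mathcal I_g$, then $\cL$ contains $[v_e\partial_g,a\,v_g^2\partial_g]=2a\,v_ev_g\partial_g$. Adding~\eqref{eq:shear} with $m=2$ gives $a\in\mathcal I_e$.
\item It has no common zero. Let $D=\sum_{g\in\cC}\partial_g\Psi_g$. Take twice the field~\eqref{eq:comp} with $k=1$ and add, for each $g\in\cC\setminus\{e\}$, the field~\eqref{eq:shear} with $m=2$ and $a=a_g$. The result is
\[
\Big(2a_e+\sum_{g\in\cC\setminus\{e\}}a_g\Big)v_e^2\partial_e=\partial^\sigma\partial_eD(0,\cdot)\,v_e^2\partial_e .
\]
At a common zero $\theta$, the function $D(\cdot,\theta)$ would thus not depend on $(v_g,g\in\cC)$. Since $\Psi$ is bounded, the integral of $D$ in these variables over $[-R,R]^{\cC}$ is $O(R^{|\cC|-1})$. This would force $D(\cdot,\theta)=0$, in contradiction with B-d.
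\end{itemize}
Hence $v_g^2\partial_g\in\cL$ for all $g\in\cC$. It follows that $\cL$ contains $[a\,v_e^{m-1}\partial_g,v_g^2\partial_g]=2a\,v_e^{m-1}v_g\partial_g$. Relation~\eqref{eq:shear} then gives $a\,v_e^m\partial_e\in\cL$ for all $a\in\cR$ and $m\ge1$, and a bracket with $\partial_e$ gives the case $m=0$.

\medskip\noindent{\sc Step 4.} \emph{For $e\in\cC$, we have $\mathcal Q_e\subset\cL$.}

Let $f\in U(e)\setminus\{e\}$. By Step~3 and the identity $[a\,v_f^k\partial_e,b\,v_e\partial_e]=ab\,v_f^k\partial_e$, the space $\cS_{fe}$ is an ideal of $\cR_e$. By Step~1 it is equal to $\cR_e$. Finally, for polynomials $q$ and $q'$ that do not involve $v_e$,
\[
\big[q\,\partial_e,[q'\partial_e,v_e^2\partial_e]\big]=2qq'\,\partial_e,\qquad[q\,\partial_e,v_e^{m+1}\partial_e]=(m+1)q\,v_e^m\partial_e .
\]
The first identity gives all the monomials of $\mathcal Q_e$ without $v_e$, and the second gives the others. The induction is complete.
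\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
We restore the hats. Let $F$ be upstream. Two points $(v,\theta)$ and $(v',\theta')$ are separated by a polynomial in $(v_f,f\in U(e))$ with coefficients in $\cR_e$, unless $\theta\sim_e\theta'$ and $v=v'$ on $U(e)$. In the latter case $\widehat F_e$ takes the same value at both points. By the Stone--Weierstrass theorem, $\widehat F_e\partial_e$ is a locally uniform limit of elements of $\mathcal Q_e$. Proposition~\ref{prop:poly} and Lemma~\ref{lem:lie} give $\widehat F\in\cL$.

Apply Lemma~\ref{lem:track} to the image of $K\times\Theta$ in the coordinates $v$. Since $\rho$ is bounded, we obtain a schedule $u$, with period as short as we wish, such that $|w^u(t)-\varphi_t(w_0,\theta)|\le\delta/2$ on $[0,T]\times K\times\Theta$. Proposition~\ref{prop:avg} gives~\eqref{eq:real} with the exponential bound.

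Conversely, let $F$ be realizable. Take $(v,\theta)$ and $(v',\theta')$ with $\theta\sim_e\theta'$ and $v=v'$ on $U(e)$. By Proposition~\ref{prop:fast}, the coordinates of~\eqref{eq:ctrl} indexed by $U(e)$ form a closed system. This system and its initial state are the same for the two points. For every schedule, the $e$th coordinates of the two solutions therefore coincide.

Let $K$ consist of the two corresponding weight vectors, and let $T>0$ be small enough for the flow from $K\times\Theta$ to exist on $[0,T]$. By Definition~\ref{def:real} and Proposition~\ref{prop:avg}, this flow is a uniform limit of solutions of~\eqref{eq:avg}. So the flows of $\widehat F$ from the two points have the same $e$th coordinate on $[0,T]$. Differentiating at $t=0$ gives $\widehat F_e(v,\theta)=\widehat F_e(v',\theta')$.
\end{proof}

\section{Learning in Recurrent Networks}\label{sec:rec}

In this section Assumptions~A and~B hold, and the non-input neurons form a strongly connected graph, so that $U(e)=E$ for all $e$. We fix a synapse $s$ with $\Psi_s>0$ and take $L=\Psi_s$ as the loss.

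Supervised learning fits in this setting. Let $s$ go from an input neuron, the teacher, to an output neuron. Let $Z_1$ and $Z_2$ be exponentially filtered versions of their spike trains, and take $\Gamma_{p,s}=(bZ_1-Z_2)^2\diff t$ and $\Gamma_{d,s}=0$, with $b>0$. Assumption A-c holds as in Section~\ref{sec:ex}, and $L$ is proportional to the mean squared error of the output. The difference between $L$ and its value for a silent output is proportional to $\E[Z_2^2]-2b\,\E[Z_1Z_2]$. In a given environment, $s$ is thus two-sided for all $b$ except at most one. All the other synapses may use one of the classical rules of Proposition~\ref{prop:ex}, which have no relation to the task.

\begin{corollary}[Gradient Descent]\label{cor:grad}
Under the assumptions of this section, the learning algorithm
\[
\frac{\diff w_e}{\diff t}=-\frac{\rho_e(\theta)^2}{\rho_s(\theta)}\,\frac{\partial L}{\partial w_e}(w,\theta)\quad(e\ne s),\qquad\frac{\diff w_s}{\diff t}=0,
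\]
is realizable. If $\theta\mapsto\widehat\Psi(\cdot,\theta)$ is injective, the positive constants $\rho_e^2/\rho_s$ can be replaced by $1$.
\end{corollary}

\begin{proof}
We have $\widehat F_e=-\partial_e\widehat\Psi_s$ for $e\ne s$, and $\widehat F_s=0$, so $F$ is upstream. In the injective case every field is upstream.
\end{proof}

If $w_s$ starts from $0$, it stays close to $0$. The teacher then has an arbitrarily small effect on the potentials, and the error is measured at $s$ only. The other synapses nevertheless follow its gradient, however far they are from the output.

Theorem~\ref{th:main} is not limited to algorithms that use the loss only near the current weights. Let $L_*(\theta)$ be the infimum of $L(w,\theta)$ over all $w$ such that $w_s=w^*_s$.

\begin{corollary}[Global Minimization]\label{cor:glob}
Under the assumptions of this section, let $\varpi$ be a probability on $\Theta$, $K\subset\R^E$ a compact set and $\delta>0$. There exist $T$, $c>0$, a schedule on $[0,T]$ and a compact set $\Theta_0\subset\Theta$ with $\varpi(\Theta_0)\ge1-\delta$ with the following property. For all small $\eps$, all $\theta\in\Theta_0$ and all $W_\eps(0)\in K$, the final weights $W=W_\eps(T/\eps)$ satisfy
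\[
L(W,\theta)\le L_*(\theta)+\delta\quad\text{and}\quad|W_s-w^*_s|\le\delta
\]
with probability at least $1-e^{-c/\eps}$.
\end{corollary}

\begin{proof}
Let $\overline\Theta$ be the quotient of $\Theta$ by $\sim_s$. It is compact and metrizable, being the image of $\Theta$ under the countable family of Taylor coefficients of $\widehat\Psi$. Let $(v^k)$ be a dense sequence in $\{v:v_s=0\}$, and let $k(\theta)$ be the first index such that
\[
\widehat\Psi_s(v^k,\theta)<\inf_l\widehat\Psi_s(v^l,\theta)+\frac{\delta}{2\max_\Theta\rho_s}.
\]
This defines a Borel function on $\overline\Theta$. By the theorems of Lusin and Tietze, there is a continuous map $v^\circ:\overline\Theta\to\R^E$ which equals $v^{k(\cdot)}$ on a compact set whose preimage $\Theta_0$ has measure at least $1-\delta$.

Set $w^\circ(\theta)=w^*+\rho(\theta)\odot v^\circ(\theta)$. For $\theta\in\Theta_0$ we have $w^\circ_s(\theta)=w^*_s$ and $L(w^\circ(\theta),\theta)\le L_*(\theta)+\delta/2$. The field $F(w,\theta)=w^\circ(\theta)-w$ satisfies $\widehat F(v,\theta)=v^\circ(\theta)-v$, so it is upstream. Its flow converges to $w^\circ(\theta)$ uniformly on $K\times\Theta$. Theorem~\ref{th:main} and the uniform continuity of $L$ on compact sets complete the proof.
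\end{proof}

Strong connectivity cannot be dropped. Suppose that Assumptions~A and~B hold and that $\partial_eL$ depends on a weight $w_f$ with $f\notin U(e)$, for example a weight of a later layer in a feedforward network. By Theorem~\ref{th:main}, no schedule makes $e$ follow the gradient of $L$ at a constant positive rate with arbitrary accuracy. Credit assignment needs a directed path back to the synapse. In this model, any path of ordinary plastic synapses is enough.

\end{document}
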